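\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Efficiently Learning Mixtures of Experts\\ via Moment Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider softmax-gated mixtures of $k$ linear Gaussian experts, with standard Gaussian covariates in $\R^d$. We show that for every fixed $k$ these models can be properly learned to total variation distance $\eps$ in time polynomial in $d$, $1/\eps$ and the scale of the experts. The gate is arbitrary, and the experts may be arbitrarily close or identical. Earlier efficient algorithms assumed linearly independent experts and a gate orthogonal to all of them. The result extends to hierarchical mixtures and to hard routing. For Statistical Query algorithms, the degree of the polynomial must grow at least linearly with $k$. Our starting point is an idea that Diakonikolas and Kane used for ReLU networks: a short exponential sum is controlled by its first few moments, however close its terms are. We extend this principle to signed combinations of log-concave densities that share an arbitrary common factor.
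\end{abstract}

\section{Introduction}\label{sec:intro}

In a mixture of experts, a gate looks at the input and chooses which of several simple predictors will produce the label. The model was introduced in~\cite{JJNH91,JJ94}, and its descendants are standard components of large neural networks~\cite{SMM17}. The statistical behavior of its maximum likelihood estimator has been studied in detail~\cite{HYJ22,NNH23}. Much less is known about computation. The likelihood is not concave, and it couples the gate to the experts. The known efficient algorithms~\cite{MVKO19,MOKV20} remove this coupling by assumption.

We ask whether the model can be learned efficiently without such assumptions. Its parameters are then not identifiable, since nothing can be learned about how the gate divides its traffic between two identical experts. The natural goal is instead to output a model that is close to the true one in total variation distance.

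\begin{definition}[Mixture of Experts]\label{def:moe}
A \emph{$k$-MoE} on $\R^d$ is the law of a pair $(X,Y)$, where $X\sim N(0,I_d)$ and, given $X=x$,
\[
Y\sim\sum_{i=1}^k g_i(x)\,N(a_i\cdot x+b_i,\sigma_i^2),\qquad
g_i(x)=\frac{e^{\ell_i(x)}}{\sum_{j=1}^k e^{\ell_j(x)}}\;.
\]
Here $\ell_1,\ldots,\ell_k$ are affine functions. The model is \emph{$L$-bounded} if $\|a_i\|_2\le L$, $|b_i|\le L$ and $1/L\le\sigma_i\le L$ for all $i$. This condition does not restrict the $\ell_i$.
\end{definition}

\paragraph{Our Result.}
Any constant number of experts can be learned in polynomial time.

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $L\ge2$, let $0<\eps<1/2$, and let $P$ be an $L$-bounded $k$-MoE on $\R^d$. Given $L$, $\eps$ and $N=(dL/\eps)^{C_k}$ independent samples from $P$, the algorithm runs in time $\poly(N)$ and outputs the parameters of a $k$-MoE $\tilde P$. With probability at least $9/10$, we have $\dtv(\tilde P,P)\le\eps$.
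\end{theorem}

We make three comments on the statement. First, the complexity does not depend on the norm of the gate, on the distances or angles between the parameter vectors, or on how often each expert is used. The variances are unknown and need not be equal.

Second, this uniformity lets the theorem cover richer models. A \emph{hierarchical} mixture~\cite{JJ94} is a tree with an expert at each leaf and a gate at each internal node. We allow each gate to be a softmax or a \emph{hard} gate, which selects the largest of several distinct affine functions.

\begin{corollary}\label{cor:tree}
Hierarchical mixtures with $k$ leaves and $L$-bounded experts can be learned to total variation distance $\eps$ with $(dL/\eps)^{O_k(1)}$ samples and time. The hypothesis is a $2^{k-1}$-MoE.
\end{corollary}

For example, an expert with mean $\max\{0,a\cdot x+b\}$ is a hard gate above two linear experts. A router that samples from a softmax of the few largest logits is a tree of comparisons followed by softmax gates.

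Third, $C_k$ comes from a compactness argument, and we do not obtain an explicit upper bound on it. Some growth with $k$ is unavoidable for Statistical Query (SQ) algorithms.

\begin{proposition}\label{prop:sq}
Let $k\ge4$ be even and let $d$ be large in terms of $k$. Any SQ algorithm that learns $2$-bounded $k$-MoEs on $\R^d$ to total variation distance $1/20$ makes $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(k)}$.
\end{proposition}

\paragraph{Comparison to Prior Work.}
The closest work is that of Makkuva, Viswanath, Kannan and Oh~\cite{MVKO19}, who took up the long-standing problem of finding a consistent and efficient algorithm for this model; see also~\cite{MOKV20}. They too work with Gaussian covariates. They assume that the $a_i$ are linearly independent, that the noise level is shared, and that the gate vectors are bounded and \emph{orthogonal to every $a_i$}. Orthogonality lets them find the experts by tensor decomposition without knowing the gate. Under these assumptions they recover the parameters, and they allow certain nonlinear links. For general parameters, the EM algorithm has local convergence guarantees~\cite{FMS25}. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for an arbitrary gate and a constant number of unseparated experts.

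A constant gate gives a mixture of linear regressions, for which efficient algorithms are known~\cite{LL18,CLS20,DK20}. That case has moments that are polynomials in the parameters, as the general identifiability theory of~\cite{BS10} requires. With a softmax gate the moments are transcendental, and our parameter set is not compact.

A $k$-MoE is also a multi-index model. General algorithms for such models~\cite{DIKZ25,DIKR25,DLB25} have guarantees in terms of the degree and the strength of the moments that reveal relevant directions. Polynomial time requires a degree independent of $\eps$ and a strength polynomial in $\eps$, uniformly over the class. Proving a bound of this kind is the main work of this paper.

Our approach comes from the algorithm of Diakonikolas and Kane~\cite{DK23} for sums of $k$ ReLUs. We use their way of choosing a subspace essentially unchanged. Their structural result is for sums of ridge functions, and it does not apply once the terms are divided by a softmax denominator.

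\paragraph{Our Techniques.}
The label depends on $X$ only through a subspace of dimension at most $2k$. Following~\cite{DK23}, we do not try to recover this subspace. We estimate the moment tensors of order at most $m$, and find a subspace $V$ outside of which they are small. We then search over the models that live on $V$. For this to work in polynomial time, two MoEs whose first $m$ moments agree to within $\poly(\eps)$ must be $\eps$-close, for some $m$ that depends only on $k$.

The corresponding step in~\cite{DK23} uses Schur polynomials to show that power sums $S_t=\sum_{j\le K}c_jx_j^t$ with $|x_j|\le1$ satisfy
\begin{equation}\label{eq:dk}
|S_t|\le\binom{t}{K-1}(2K)^K\max_{s<K}|S_s|\qquad(t\ge K)\;.
\end{equation}
This inequality is linear in the coefficients and involves no separation. It therefore remains useful after a sum that has almost completely cancelled is rescaled to have size one. This is the property we need.

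The difference $f$ of two MoE densities is a signed combination of $2k^2$ log-concave densities. Each is the exponential of a quadratic, times one common factor that contains the softmax denominators. Compactness of log-concave densities would by itself give an order $m$ that depends on $\|f\|_1$. To remove this dependence, we prove a version of~\eqref{eq:dk} for exponentials of quadratics (Lemma~\ref{lem:growth}). It implies that the \emph{normalized} differences $f/\|f\|_1$ form a precompact family, as long as the densities have comparable covariances (Lemma~\ref{lem:compact}).

A sharp gate breaks that condition, since it can confine some of the densities to thin slabs in different directions. We group the densities by shape and apply the compactness lemma to each group in its own coordinates. We then construct one polynomial of bounded degree that correlates with one group and is negligible on the others (Proposition~\ref{prop:key}). It is a product of powers of affine functions with rapidly increasing exponents. The rapid increase fixes which group dominates, and leaves enough freedom to avoid cancellation within that group.

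\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Constants hidden by $O_k(\cdot)$ depend only on $k$. We write $\varphi$ for the standard Gaussian density, $\Pi_V$ for the orthogonal projection onto $V$, and $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor. We identify distributions with their densities. For a polynomial $p$, let $\|p\|_{\rm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The \emph{weight vectors} of an MoE are the $a_i$ and the gradients of the $\ell_i$. Running times count operations on real numbers, including exponentials and Gaussian sampling.

\paragraph{Hermite Tensors.}
The normalized Hermite tensors are the symmetric tensors defined by
\[
e^{v\cdot x-\|v\|_2^2/2}=\sum_{t\ge0}\langle H_t(x),v^{\otimes t}\rangle/\sqrt{t!}\;.
\]
The \emph{moment tensors} of an MoE $P$ are $M_{s,t}(P)=\E[Y^sH_t(X)]$.

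\begin{fact}\label{fact:lift}
Let $P$ be an MoE on $\R^d$, and let $J:\R^{d'}\to\R^d$ be linear with $JJ^\top=I$. Let $P^J$ be the MoE on $\R^{d'}$ whose label at $x$ has law $P(\cdot\mid Jx)$. Then $M_{s,t}(P^J)=(J^\top)^{\otimes t}M_{s,t}(P)$.
\end{fact}

Indeed, the generating function gives $\E[H_t(X)\mid JX]=(J^\top)^{\otimes t}H_t(JX)$. In particular, $M_{s,t}(P)\in W^{\otimes t}$, where $W$ is the span of the weight vectors of $P$.

\paragraph{Log-Concave Densities.}
The first part of the next fact is the envelope bound for isotropic log-concave densities~\cite{KS16}. The second follows from it by~\cite[Proposition 2]{CS10} and~\cite[Theorem 10.8]{Roc70}.

\begin{fact}\label{fact:lc}
Let $\mu_n$ be log-concave probability densities on $\R^r$ with bounded means, whose covariances have eigenvalues in a fixed compact subset of $(0,\infty)$. There is a $C$ with $\mu_n(z)\le Ce^{-\|z\|_2/C}$ for all $n$ and $z$. Moreover, a subsequence converges almost everywhere to a log-concave probability density, uniformly on compact subsets of the interior of its support.
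\end{fact}

\paragraph{Hypothesis Selection.}
We use the Scheff\'e tournament~\cite{DL01,DK14}.

\begin{fact}\label{fact:select}
Suppose we can sample from and evaluate $n\ge2$ densities, one of which is within total variation distance $\eps$ of $P$. With $O(\eps^{-2}\log n)$ samples from $P$ and $\poly(n/\eps)$ operations and oracle calls, we can select one that is within $O(\eps)$ of $P$ with probability $0.99$.
\end{fact}

\section{Technical Results}\label{sec:technical}

This section shows that boundedly many moments determine an MoE, with polynomial stability. It also constructs a small cover of the low-dimensional MoEs.

\subsection{Extrapolation for Exponential Sums}

The power sums in~\eqref{eq:dk} are the derivatives at zero of $E(t)=\sum_jc_je^{x_jt}$. They obey the recurrence given by $\prod_j(\frac{d}{dt}-x_j)E=0$, and the Schur polynomials of~\cite{DK23} are the coefficients obtained by unrolling it. For quadratic exponents, the corresponding operators do not commute. A longer product of them still annihilates $E$, as in the work of Liu and Moitra on Gaussian mixtures~\cite{LM21}. We unroll that product instead.

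\begin{lemma}\label{lem:growth}
Let $q_1,\ldots,q_K$ be univariate complex polynomials of degree at most $2$ with $\|q_j\|_{\rm c}\le B$. Let $E=\sum_jc_je^{q_j}$, and let $\delta=\max_{s<2^K}|E^{(s)}(0)|$. Then for $t\ge0$,
\[
|E(t)|\le C\,\delta\,(1+t)^{2^K}\exp\Big(\int_0^t\max_j\operatorname{Re}q_j'(\tau)\,d\tau\Big)\;,
\]
where $C$ depends only on $K$ and $B$.
\end{lemma}

\begin{proof}
Let $D_j=\frac{d}{dt}-q_j'$. For a polynomial $p$,
\[
D_j(pe^{q_i})=\big(p'+(q_i'-q_j')p\big)e^{q_i}\;.
\]
So $D_j$ differentiates the coefficient of $e^{q_j}$, and raises the degree of every other coefficient by at most one. Apply $D_1$ once, then $D_2$ twice, and in general $D_j$ exactly $2^{j-1}$ times. When we reach $D_j$, the coefficient of $e^{q_j}$ has degree at most $2^{j-1}-1$, so this term is removed. With $n=2^K-1$, we obtain functions
\[
E_0=E,\qquad E_{s+1}=D_{j(s)}E_s,\qquad E_n=0\;.
\]
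Each $E_s(0)$ is a combination of $E(0),\ldots,E^{(s)}(0)$ with coefficients bounded in terms of $K$ and $B$. Hence $|E_s(0)|\le C\delta$.

Solving the equation for $E_s$, with $q=q_{j(s)}$, gives
\[
E_s(t)=e^{q(t)-q(0)}E_s(0)+\int_0^te^{q(t)-q(\tau)}E_{s+1}(\tau)\,d\tau\;.
\]
Let $\Phi(t)$ be the integral in the statement. For $\tau\le t$ we have $|e^{q(t)-q(\tau)}|\le e^{\Phi(t)-\Phi(\tau)}$, and so
\[
e^{-\Phi(t)}|E_s(t)|\le C\delta+\int_0^te^{-\Phi(\tau)}|E_{s+1}(\tau)|\,d\tau\;.
\]
Downward induction on $s$ yields $e^{-\Phi(t)}|E(t)|\le C\delta\sum_{s<n}t^s/s!\le C\delta(1+t)^n$.
\end{proof}

\subsection{Log-Concave Combinations and Key Technical Result}

\begin{definition}\label{def:compatible}
Everywhere positive log-concave probability densities $\mu_1,\ldots,\mu_K$ on $\R^r$ are \emph{compatible} if each $\log(\mu_i/\mu_j)$ is a polynomial of degree at most $2$. They are \emph{$R$-conditioned} if their means have norm at most $R$ and their covariances have eigenvalues in $[1/R,R]$.
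\end{definition}

Compatibility is preserved by invertible affine changes of variables. We first treat a fixed value of $R$. The coefficients in the next lemma may be arbitrarily large.

\begin{lemma}\label{lem:compact}
Fix $K,r,R$. For each $n$, let $\mu_{1,n},\ldots,\mu_{K,n}$ be compatible $R$-conditioned densities on $\R^r$, and let $f_n=\sum_jc_{j,n}\mu_{j,n}$ have $\|f_n\|_1=1$. Then there are a subsequence and a constant $C$ such that $|f_n(z)|\le Ce^{-\|z\|_2/C}$ and $f_n$ converges almost everywhere. In particular, the limit has $L_1$-norm $1$.
\end{lemma}

\begin{proof}
We pass to subsequences freely, and all constants are independent of $n$. By Fact~\ref{fact:lc}, we may assume that $\mu_{j,n}\to\mu_j$. Let $\Omega_j$ be the interior of the support of $\mu_j$, a nonempty open convex set.

Suppose that $\Omega_i$ meets $\Omega_j$. Then the quadratics $\log(\mu_{j,n}/\mu_{i,n})$ converge on a ball, so their coefficients converge. Thus $\mu_j=e^q\mu_i$ almost everywhere for some quadratic $q$, and $\Omega_i=\Omega_j$. The indices therefore split into classes, with equal sets $\Omega_j$ within a class and disjoint sets between classes.

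Fix a class $I$ and an index $i\in I$. The part of $f_n$ that comes from $I$ is
\[
f_{I,n}=\mu_{i,n}E_n,\qquad E_n=\sum_{j\in I}c_{j,n}e^{q_{j,n}},\qquad q_{j,n}=\log(\mu_{j,n}/\mu_{i,n})\;.
\]
While treating this class, translate coordinates so that $0\in\Omega_i$. The $q_{j,n}$ have bounded coefficients. Put $\delta_{I,n}=\max_{|\alpha|<2^K}|\partial^\alpha E_n(0)|$. We apply Lemma~\ref{lem:growth} to $t\mapsto E_n(t\theta)$ for unit vectors $\theta$. If $\delta_{I,n}=0$, it shows that $E_n=0$. So we may either discard the class or assume that $\delta_{I,n}>0$ for all $n$.

Taking $\theta\in\C^r$ shows that the entire functions $E_n/\delta_{I,n}$ are locally uniformly bounded. By Montel's theorem we may assume that they converge locally uniformly, with their derivatives. The limit $E$ has a nonzero Taylor coefficient at the origin. Hence $f_{I,n}/\delta_{I,n}$ converges almost everywhere to $h_I=\mu_iE$, which is nonzero and vanishes almost everywhere outside $\Omega_i$.

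Now take $\theta\in\R^r$, and let $\psi_j(t)=\log\mu_{j,n}(t\theta)$. These functions are concave, and $\psi_j(t)-\psi_i(t)=q_{j,n}(t\theta)$. Multiplying the bound of Lemma~\ref{lem:growth} by $\mu_{i,n}(t\theta)$ gives
\begin{equation}\label{eq:ray}
|f_{I,n}(t\theta)|\le C_1\,\delta_{I,n}\,(1+t)^{2^K}\mu_{i,n}(0)\exp\Big(\int_0^t\max_{j\in I}\psi_j'(\tau)\,d\tau\Big)\;.
\end{equation}
The densities $\mu_{j,n}$ with $j\in I$ are bounded below on a fixed ball of radius $\rho$ about the origin. They also satisfy the upper bound of Fact~\ref{fact:lc}. By concavity, for almost every $\tau>0$,
\[
\psi_j'(\tau)\le\frac{\psi_j(0)-\psi_j(-\rho)}{\rho}\le C_2
\qquad\text{and}\qquad
\psi_j'(\tau)\le\frac{\psi_j(\tau)-\psi_j(0)}{\tau}\le\frac{C_2}{\tau}-\frac1{C_2}\;.
\]
So the integrand in~\eqref{eq:ray} is bounded above, and it is at most $-1/(2C_2)$ for $\tau\ge2C_2^2$. It follows that $|f_{I,n}(z)|\le C_3\delta_{I,n}e^{-\|z\|_2/C_3}$. Undoing the translation changes only the constant.

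Finally, let $\delta_n=\max_I\delta_{I,n}$. We may assume that $\delta_{I,n}/\delta_n\to\lambda_I$, where some $\lambda_I$ equals $1$. Then $f_n/\delta_n$ has an exponential envelope and converges almost everywhere to $\sum_I\lambda_Ih_I$. This limit is nonzero because the $h_I$ live on disjoint sets. By dominated convergence, $1/\delta_n=\|f_n/\delta_n\|_1$ tends to a finite positive limit. The lemma follows.
\end{proof}

The next lemma will let us multiply by high powers of affine functions without losing a correlation.

\begin{lemma}\label{lem:powers}
Let $h:\R^r\to\R$ be measurable, with $|h(z)|\le Ce^{-\|z\|_2/C}$.
\begin{enumerate}
\item[(i)] If $\|h\|_1>0$, then $\int z^\alpha h\ne0$ for some monomial $z^\alpha$.
\item[(ii)] If $\int h\ne0$ and $u$ is a nonzero affine function, then $\int u^\nu h\ne0$ for infinitely many positive integers $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
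The Fourier transform of $h$ is analytic on $\R^r$, which gives (i). Part (ii) is clear if $u$ is constant. Otherwise, $\chi(\xi)=\int e^{\mathrm{i}\xi u}h$ is analytic on $\R$, is nonzero at $0$, and tends to $0$ at infinity by the Riemann--Lebesgue lemma. So $\chi$ is not a polynomial, and infinitely many of its derivatives at $0$ are nonzero.
\end{proof}

We can now prove the key result. The number of moments in it depends neither on $R$ nor on the size of $f$.

\begin{proposition}\label{prop:key}
For all $K$ and $r$ there is an integer $m$ with the following property. Let $R\ge2$, and let $\mu_1,\ldots,\mu_K$ be compatible $R$-conditioned densities on $\R^r$. Then every real combination $f=\sum_jc_j\mu_j$ satisfies
\[
\|f\|_1\le R^m\max_{|\alpha|\le m}\Big|\int z^\alpha f(z)\,dz\Big|\;.
\]
\end{proposition}

\begin{proof}
Suppose not. Then for each $n$ there is an example, with its own $R\ge2$, such that
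\begin{equation}\label{eq:contra}
\|f\|_1=1\qquad\text{and}\qquad\max_{|\alpha|\le n}\Big|\int z^\alpha f\Big|<R^{-n}\;.
\end{equation}
We suppress the index $n$. Limits are taken as $n\to\infty$, along a subsequence that we refine finitely many times. We will construct polynomials of a fixed degree that violate~\eqref{eq:contra}.

\medskip\noindent\emph{Grouping by shape.}
Let $\Lambda_j(z)=\Sigma_j^{-1/2}(z-\bar z_j)$, where $\bar z_j$ and $\Sigma_j$ are the mean and covariance of $\mu_j$. Define
\[
\|p\|_{(j)}=\|p\circ\Lambda_j^{-1}\|_{\rm c},\qquad
D(i,j)=\max_{u\ne0\text{ affine}}\Big|\log\frac{\|u\|_{(i)}}{\|u\|_{(j)}}\Big|\;.
\]
Every coordinate of $\Lambda_j$ or $\Lambda_j^{-1}$ has coefficient norm at most $\kappa=(r+1)R^2$. Expanding a polynomial into monomials in the coordinates of $\Lambda_i$ and using submultiplicativity, we get
\begin{equation}\label{eq:norms}
\|p\|_{(j)}\le e^{D(i,j)\deg p}\|p\|_{(i)},\qquad
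\|p\|_{\rm c}\le\kappa^{\deg p}\|p\|_{(i)},\qquad
e^{D(i,j)}\le\kappa^2\;.
\end{equation}

We may assume that each $D(i,j)$ either stays bounded or tends to infinity. Since $D$ satisfies the triangle inequality, boundedness is an equivalence relation. Choose one representative from each class. For a representative $i$, let $f_i$ be the sum of the terms $c_j\mu_j$ in its class, and let $A_i=\|f_i\|_1$. We may assume that each $A_i$ is always zero or always positive, and we discard the classes of the first kind. Thus $f=\sum_if_i$.

If $j$ is in the class of $i$, then $\Lambda_i\circ\Lambda_j^{-1}$ and its inverse have bounded coefficients. So in the coordinates $\Lambda_i$, the densities of this class are $R_0$-conditioned for some fixed $R_0$. By Lemma~\ref{lem:compact}, the pushforward of $f_i/A_i$ under $\Lambda_i$ has a fixed exponential envelope and converges almost everywhere to a function $h_i$ with $\|h_i\|_1=1$. The envelope gives
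\begin{equation}\label{eq:upper}
\Big|\int pf_i\Big|=O\big(A_i\|p\|_{(i)}\big)\qquad\text{for polynomials $p$ of bounded degree.}
\end{equation}
From here on, $i$ and $j$ denote representatives. By Lemma~\ref{lem:powers}(i), we can fix multi-indices $\alpha_i$ with $\int z^{\alpha_i}h_i\ne0$. Let $m_0=\max_i|\alpha_i|$.

\medskip\noindent\emph{Choosing a dominant group.}
For each pair $i\ne j$, choose an affine function that attains $D(i,j)$. List these functions as $u_1,\ldots,u_T$, in a fixed order of the pairs. They depend on $n$. For positive integers $\nu=(\nu_1,\ldots,\nu_T)$, define the score
\[
s_i(\nu)=\log A_i+\sum_{t=1}^T\nu_t\log\|u_t\|_{(i)}\;.
\]
Set $\nu_0=1$, and call $\nu$ \emph{$\lambda$-lacunary} if $\nu_t\ge\lambda\nu_{t-1}$ for all $t\ge1$.

\begin{claim}\label{clm:dominant}
There are a number $\lambda$ and a representative $i$ such that, for every fixed $\lambda$-lacunary $\nu$ and every $j\ne i$,
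\[
s_i(\nu)-s_j(\nu)-m_0D(i,j)\to+\infty\;.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:dominant}]
Let $w_i=(\log A_i,\log\|u_1\|_{(i)},\ldots,\log\|u_T\|_{(i)})$, with coordinates numbered from $0$. By the choice of the $u_t$,
\[
\max_{t\ge1}|w_{i,t}-w_{j,t}|=D(i,j)\;.
\]
So for $i\ne j$, the quantity $\Delta_{ij}=\|w_i-w_j\|_\infty$ tends to infinity. We may assume that $(w_i-w_j)/\Delta_{ij}\to\xi^{ij}$, where $\|\xi^{ij}\|_\infty=1$. For fixed $\nu$,
\begin{equation}\label{eq:limits}
\frac{s_i(\nu)-s_j(\nu)}{\Delta_{ij}}\to\sum_{t=0}^T\nu_t\xi_t^{ij}
\qquad\text{and}\qquad
\frac{D(i,j)}{\Delta_{ij}}\to\max_{t\ge1}|\xi_t^{ij}|\;.
\end{equation}

Let $t^*$ index the last nonzero coordinate of $\xi^{ij}$. We check that, for large $\lambda$ and every $\lambda$-lacunary $\nu$, the first limit has the sign of $\xi^{ij}_{t^*}$, and its absolute value exceeds $m_0$ times the second. If $t^*=0$, the two limits are $\pm1$ and $0$. If $t^*\ge1$ and $\lambda\ge2$, the terms with $t<t^*$ contribute at most $2\nu_{t^*}/\lambda$ in absolute value. For large $\lambda$,
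\[
\nu_{t^*}\big(|\xi^{ij}_{t^*}|-2/\lambda\big)\ge\lambda|\xi^{ij}_{t^*}|-2>m_0\;,
\]
while the second limit is at most $1$. Fix a $\lambda$ that works for all pairs.

Now fix one $\lambda$-lacunary $\nu$. Take one $n$ so large that every difference of scores has the sign of its limit in~\eqref{eq:limits}, and let $i$ have the largest score for this $n$. Then the last nonzero coordinate of $\xi^{ij}$ is positive for every $j\ne i$. This property does not involve $\nu$. Hence for every $\lambda$-lacunary $\nu$, the expression in the claim, divided by $\Delta_{ij}$, has a positive limit.
\end{proof}

\noindent\emph{The test polynomial.}
Let $i$ and $\lambda$ be as in the claim. We may assume that each $(u_t\circ\Lambda_i^{-1})/\|u_t\|_{(i)}$ converges to an affine function $\bar u_t$, which has coefficient norm $1$. Starting from $z^{\alpha_i}h_i$, apply Lemma~\ref{lem:powers}(ii) to choose $\nu_1$, then $\nu_2$, and so on. There are infinitely many choices at each step, so we can find a $\lambda$-lacunary $\nu$ with
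\[
\gamma:=\int z^{\alpha_i}\prod_{t=1}^T\bar u_t(z)^{\nu_t}\,h_i(z)\,dz\ne0\;.
\]
These exponents do not depend on $n$. Define
\[
p(z)=\Lambda_i(z)^{\alpha_i}\prod_{t=1}^T\Big(\frac{u_t(z)}{\|u_t\|_{(i)}}\Big)^{\nu_t}\;.
\]
Its degree is at most the fixed number $m_1=m_0+\sum_{t\ge1}\nu_t$, and $\|p\|_{(i)}\le1$.

By dominated convergence, $\int pf_i=(\gamma+o(1))A_i$. For $j\ne i$, Equation~\eqref{eq:norms} and the claim give
\[
A_j\|p\|_{(j)}\le A_i\exp\big(m_0D(i,j)+s_j(\nu)-s_i(\nu)\big)=o(A_i)\;.
\]
Together with~\eqref{eq:upper}, this shows that $|\int pf|\ge|\gamma|A_i/2$ for large $n$.

Since $\|f\|_1=1$, some representative $j$ has $A_j\ge1/K$. For large $n$ we have $s_i(\nu)\ge s_j(\nu)$, so~\eqref{eq:norms} gives $A_i\ge\kappa^{-2m_1}/K$. It also gives $\|p\|_{\rm c}\le\kappa^{m_1}$. Therefore
\[
\max_{|\alpha|\le m_1}\Big|\int z^\alpha f\Big|\ge\frac{|\int pf|}{\|p\|_{\rm c}}\ge\frac{|\gamma|}{2K}\big((r+1)R^2\big)^{-3m_1}\;.
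\]
As $R\ge2$, this contradicts~\eqref{eq:contra} for large $n$, which proves Proposition~\ref{prop:key}.
\end{proof}

\subsection{Moment Tensors of Mixtures of Experts}

We now apply Proposition~\ref{prop:key} to the difference of two MoEs. A term of this difference can be badly conditioned only if it has little mass. We cut off such terms at a gap in the masses, a device familiar from~\cite{MV10}.

\begin{proposition}\label{prop:moe}
For every $k$ there are $m$ and $C$ such that the following holds for all $d$, $L\ge2$ and $0<\eps<1/2$. If $P$ and $P'$ are $L$-bounded $k$-MoEs on $\R^d$ with
\[
\|M_{s,t}(P)-M_{s,t}(P')\|_2\le(\eps/L)^C\qquad\text{for all }s+t\le m\;,
\]
then $\dtv(P,P')\le\eps$.
\end{proposition}

\begin{proof}
Restrict both models to the span of all their weight vectors. This preserves their total variation distance and, by Fact~\ref{fact:lift}, the distances between their moment tensors. So we may assume that $d\le4k$. Choose $m$ so that Proposition~\ref{prop:key} holds for all $K\le2k^2$ and $r\le4k+1$.

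Write $z=(x,y)$. Let $\gamma_i(z)$ be the joint density of $X\sim N(0,I)$ and $Y\sim N(a_i\cdot X+b_i,\sigma_i^2)$, so that $P=\sum_ig_i\gamma_i$. Use primes for $P'$. Since each gate sums to one,
\begin{equation}\label{eq:split}
P-P'=\sum_{i,j}\omega_{ij}(\mu_{ij}-\mu_{ij}'),\qquad
\mu_{ij}=\frac{g_ig_j'\gamma_i}{\omega_{ij}},\qquad
\mu_{ij}'=\frac{g_ig_j'\gamma_j'}{\omega_{ij}}\;,
\end{equation}
where $\omega_{ij}=\E[g_i(X)g_j'(X)]>0$. The $\mu_{ij}$ and $\mu'_{ij}$ are probability densities. They are log-concave, because $\log\sum_le^{\ell_l}$ is convex. Each is the exponential of a quadratic divided by $(\sum_le^{\ell_l})(\sum_le^{\ell_l'})$. Hence they are compatible.

To bound their conditioning, note that $\mu_{ij}\le\gamma_i/\omega_{ij}$. Thus $\int\|z\|_2^2\mu_{ij}\le(4k+3L^2)/\omega_{ij}$. The map $(x,y)\mapsto(x,(y-a_i\cdot x)/\sigma_i)$ whitens $\gamma_i$ and has norm at most $2L^2$. So the marginal of $\gamma_i$ along any unit vector has density at most $L^2$, and that of $\mu_{ij}$ has density at most $L^2/\omega_{ij}$. A density bounded by $B$ has variance at least $1/(12B^2)$. Hence the covariance of $\mu_{ij}$ has eigenvalues at least $\omega_{ij}^2/(12L^4)$. The same bounds hold for $\mu_{ij}'$.

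Let $\Gamma=14m+4$. Put $\eta_0=\eps/(C_1L)$, with $C_1$ large in terms of $k$, and $\eta_{t+1}=\eta_t^\Gamma$. There are $k^2$ weights, so one of the intervals $(\eta_{t+1},\eta_t]$ with $0\le t\le k^2$ contains none of them. Let $\eta=\eta_t$ for this $t$. Choose $C$ so that $(\eps/L)^C\le\eta_{k^2+1}\le\eta^\Gamma$. Since $\eps/L\le1/4$, such a $C$ can be chosen in terms of $k$ alone.

Let $f$ be the sum of the terms of~\eqref{eq:split} with $\omega_{ij}>\eta$. The densities in these terms are $\eta^{-6}$-conditioned. Every other term has $\omega_{ij}\le\eta^\Gamma$. For such a term and $|\alpha|\le m$, Cauchy--Schwarz gives
\[
\int|z^\alpha|\,\omega_{ij}\mu_{ij}\le\omega_{ij}^{1/2}\Big(\int z^{2\alpha}\gamma_i\Big)^{1/2}=O_k(L^m\eta^{\Gamma/2})\;,
\]
and likewise for $\mu_{ij}'$.

Each monomial $z^\alpha$ with $|\alpha|\le m$ is a combination, with coefficients $O_k(1)$, of the entries of the tensors $y^sH_t(x)$ with $s+t\le m$. So the hypothesis gives $|\int z^\alpha(P-P')|=O_k(\eta^\Gamma)$, and hence $|\int z^\alpha f|=O_k(L^m\eta^{\Gamma/2})$. By Proposition~\ref{prop:key} and $L\le1/\eta$,
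\[
\|P-P'\|_1\le2k^2\eta^\Gamma+\eta^{-6m}\,O_k(L^m\eta^{\Gamma/2})=O_k(\eta^2)\le\eps\;.\qedhere
\]
\end{proof}

\subsection{Covering Low-Dimensional Mixtures}

Since the gate is unbounded, we cannot simply place a grid on its parameters. We first shrink it by a linear programming argument, like the classical one that bounds the weights of a threshold function~\cite{Mur71}.

\begin{lemma}\label{lem:cover}
Given $r\le2k$, $L\ge2$ and $0<\eps<1/2$, one can construct in time $(L/\eps)^{O_k(1)}$ a list of $k$-MoEs on $\R^r$ such that every $L$-bounded $k$-MoE on $\R^r$ is within total variation distance $\eps$ of one of them.
\end{lemma}

\begin{proof}
Identify affine functions with their coefficient vectors in $\R^{r+1}$. Given $\ell_1,\ldots,\ell_k$ and a large integer $n$, we write linear constraints on new functions $\ell_1',\ldots,\ell_k'$. For each pair $i<j$, let $v=\ell_i-\ell_j$ and $v'=\ell_i'-\ell_j'$.
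\begin{itemize}
\item If $\|v\|_\infty\le n$, call the pair \emph{near}. Choose an integer vector $w$ with $\|nv-w\|_\infty\le1$, and require $\|nv'-w\|_\infty\le1$.
\item Otherwise call the pair \emph{far}, and put $\bar v=v/\|v\|_\infty$. Choose an integer vector $w$ with $\|n\bar v-w\|_\infty\le1$. Introduce a variable $\lambda\ge n$ for this pair, and require $\|nv'-\lambda w\|_\infty\le\lambda$.
\end{itemize}
The system is satisfied by $\ell'=\ell$ and $\lambda=\|v\|_\infty$. It has $O(k^2)$ variables and integer coefficients of size $O(n^2)$. By Cramer's rule, it has a solution with entries at most $(kn)^{O(k^2)}$ in absolute value. Fix such a solution, and let $g'$ be its gate.

Call $x$ \emph{good} if $1+\|x\|_1\le n^{1/4}$ and $|\bar v(x)|\ge n^{-1/2}$ for every far pair. The Gaussian variable $\bar v(X)$ has variance at least $1$ or mean $\pm1$. In both cases $\Pr[|\bar v(X)|<t]=O(t)$ for $t\le1/2$. With Markov's inequality for $\|X\|_1$, we see that $X$ is good except with probability $O(k^2n^{-1/4})$.

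Let $x$ be good. For a near pair, $|v'(x)-v(x)|\le2n^{-3/4}$. For a far pair, $|v'(x)/\lambda-\bar v(x)|\le2n^{-3/4}$, so $v(x)$ and $v'(x)$ have the same sign and absolute values at least $\sqrt n/2$. Now write
\[
g_i=\Big(1+\sum_{j\ne i}e^{\ell_j-\ell_i}\Big)^{-1}\;.
\]
If $\ell_j(x)>\ell_i(x)$ for some $j$ far from $i$, then $g_i(x)$ and $g_i'(x)$ are both at most $e^{-\sqrt n/2}$. Otherwise the far terms contribute at most $ke^{-\sqrt n/2}$ to the sum, for either gate, and the near terms agree up to a factor $1+O(n^{-3/4})$. We conclude that
\[
\E\sum_i|g_i(X)-g_i'(X)|=O(k^2n^{-1/4})\;.
\]
With $n=\poly(k/\eps)$, replacing $g$ by $g'$ changes the model by at most $\eps/2$.

All $O(k^2)$ parameters are now bounded by $(L/\eps)^{O_k(1)}$. Changing each logit by at most $t$ changes the softmax by at most $2t$ in $\ell_1$-norm. Changing the mean and standard deviation of an expert by at most $t\le1/(2L)$ changes it by $O(Lt)$ in total variation distance. A grid of width $\poly(\eps/(kL))$ therefore gives the required list.
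\end{proof}

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

The algorithm has two stages. Steps 2 and 3 choose a subspace as in~\cite{DK23}, and Steps 4 and 5 search within it.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-Mixture-of-Experts}
\begin{enumerate}
\item Let $m$ and $C$ be as in Proposition~\ref{prop:moe}. Let $\eps'$ be a small constant multiple of $\eps$, and let $\delta=c_k(\eps'/L)^C$ for a small $c_k>0$.
\item For all $s+t\le m$, compute the empirical mean $\hat M_{s,t}$ of $Y^sH_t(X)$. Use enough samples that, with probability $0.99$, every one of them is within $\delta$ of $M_{s,t}=M_{s,t}(P)$.
\item Let $Q(v)=\sum_{s+t\le m,\,t\ge1}\|\hat M_{s,t}v\|_2^2$, where $\hat M_{s,t}v$ is the contraction along one index. Let $V$ be the span of the top $\min\{2k,d\}$ eigenvectors of $Q$.
\item Construct the list of Lemma~\ref{lem:cover} on $V$, with bound $3L\sqrt d$ and accuracy $\eps'$. Regard its members as MoEs on $\R^d$ with weight vectors in $V$.
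\item Apply Fact~\ref{fact:select} to this list with fresh samples, and return the selected model.
\end{enumerate}
\end{minipage}}
\bigskip

We first bound the resources. For $s+t\le m$, Cauchy--Schwarz gives
\[
\E\|Y^sH_t(X)\|_2^2\le\big(\E[Y^{4s}]\;\E\|H_t(X)\|_2^4\big)^{1/2}=O_k(L^{2m}d^m)\;.
\]
By Markov's inequality, $O_k(L^{2m}d^m/\delta^2)$ samples suffice for Step 2. The tensors have at most $d^m$ entries, and the list has $(dL/\eps)^{O_k(1)}$ members. So the total number of samples and the running time are $(dL/\eps)^{O_k(1)}$.

For correctness, assume that Step 2 succeeds. The moment tensors then lie almost entirely in $V$.

\begin{lemma}\label{lem:subspace}
For all $s+t\le m$, we have $\|M_{s,t}-\Pi_V^{\otimes t}M_{s,t}\|_2=O_k(\delta)$.
\end{lemma}

\begin{proof}
We may assume that $d>2k$ and $t\ge1$. Let $\mathcal M$ be the linear map that sends $v$ to the tuple of all contractions $M_{s,t}v$, and define $\hat{\mathcal M}$ in the same way. Then $Q(v)=\|\hat{\mathcal M}v\|_2^2$, and the two maps differ by at most $(m+1)\delta$ in operator norm.

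The map $\mathcal M$ vanishes on every vector orthogonal to the weight vectors of $P$, so its rank is at most $2k$. Hence the $(2k+1)$-st singular value of $\hat{\mathcal M}$ is at most $(m+1)\delta$. It follows that $\|M_{s,t}v\|_2\le2(m+1)\delta$ for every unit vector $v\perp V$.

Apply $\Pi_{V^\perp}$ to one index of $M_{s,t}$, and flatten the result along that index. This matrix has rank at most $2k$ and operator norm at most $2(m+1)\delta$. Its Frobenius norm is thus at most $2\sqrt{2k}(m+1)\delta$. Projecting the $t$ indices onto $V$ one at a time and summing the errors proves the lemma.
\end{proof}

The projected tensors need not be the moments of any $k$-MoE, so we cannot apply Proposition~\ref{prop:moe} to them. Instead we compare $P$ with a copy in which the part of the input outside $V$ has been resampled.

\begin{proposition}\label{prop:onV}
There is a $3L\sqrt d$-bounded $k$-MoE $P^*$ with weight vectors in $V$ such that $\dtv(P,P^*)\le2\eps'$.
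\end{proposition}

\begin{proof}
Define $J_1,J_2:\R^{2d}\to\R^d$ by
\[
J_1(x,x')=x,\qquad J_2(x,x')=\Pi_Vx+\Pi_{V^\perp}x'\;.
\]
Both satisfy $JJ^\top=I$, so $P^{J_1}$ and $P^{J_2}$ are $L$-bounded $k$-MoEs on $\R^{2d}$. The isometries $J_1^\top$ and $J_2^\top$ agree on $V$. By Fact~\ref{fact:lift} and Lemma~\ref{lem:subspace},
\[
\|M_{s,t}(P^{J_1})-M_{s,t}(P^{J_2})\|_2\le2\|M_{s,t}-\Pi_V^{\otimes t}M_{s,t}\|_2\le(\eps'/L)^C\;,
\]
provided that $c_k$ is small enough. Proposition~\ref{prop:moe} now gives, for independent standard Gaussians $X$ and $X'$,
\[
\E_{X'}\,\E_X\,\dtv\big(P(\cdot\mid X),\,P(\cdot\mid\Pi_VX+\Pi_{V^\perp}X')\big)=\dtv(P^{J_1},P^{J_2})\le\eps'\;.
\]
By Markov's inequality, the inner expectation is at most $2\eps'$ with probability at least $1/2$, and $\|X'\|_2\le2\sqrt d$ with probability at least $3/4$. Fix an $x'$ with both properties, and set
\[
P^*(\cdot\mid x)=P(\cdot\mid\Pi_Vx+\Pi_{V^\perp}x')\;.
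\]
This is a $k$-MoE whose weight vectors are the projections onto $V$ of those of $P$. Its variances are unchanged, and its expert intercepts are at most $L+2L\sqrt d$ in absolute value.
\end{proof}

By Proposition~\ref{prop:onV} and Lemma~\ref{lem:cover}, the list contains a model within $3\eps'$ of $P$. Step 5 therefore returns a $k$-MoE within $O(\eps')\le\eps$ of $P$. Steps 2 and 5 each fail with probability at most $0.01$. Theorem~\ref{thm:main} follows.\qed

\section{Hierarchical Mixtures and a Lower Bound}\label{sec:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Suppose first that all gates are softmax gates. We may assume that each internal node $v$ has $k_v\ge2$ children. Given $x$, choose a child independently at every internal node. The joint choice is distributed as a softmax of affine functions, namely the sums of the logits of the chosen children. It has $\prod_vk_v\le2^{\sum_v(k_v-1)}=2^{k-1}$ possible values, and each of them determines a leaf. So the model is an $L$-bounded MoE with at most $2^{k-1}$ experts, some of them repeated, and Theorem~\ref{thm:main} applies.

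A hard gate is the almost-everywhere limit of softmax gates whose logits are multiplied by $\beta\to\infty$. The resulting models $P_\beta$ converge to the true model in total variation distance. The sample size $N$ does not depend on $\beta$, so the laws of the $N$ samples converge as well. The guarantee passes to the limit.
\end{proof}

The lower bound combines the alternating construction of~\cite{DKKZ20} with the following result.

\begin{fact}[\cite{DKPZ21}]\label{fact:sq}
Let $G:\R^2\to[-1,1]$ be orthogonal, under $N(0,I_2)$, to all polynomials of degree less than $t$, and let $d$ be sufficiently large. Consider pairs $(X,S)\in\R^d\times\{\pm1\}$ with $X\sim N(0,I_d)$. An SQ algorithm that distinguishes $\E[S\mid X]=0$ from $\E[S\mid X]=G(JX)$, for an unknown $J$ with $JJ^\top=I_2$, needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(t)}$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
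On $\R^2$, take the logits $\ell_j(x)=\beta\,(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k)\cdot x$ and the experts $N((-1)^j,1)$. The label is $Y=S+N(0,1)$, where $S\in\{\pm1\}$ has conditional mean $G=\sum_j(-1)^jg_j$. Rotation by $2\pi/k$ changes the sign of $G$. So on each circle about the origin, the angular frequencies of $G$ are odd multiples of $k/2$. Hence $G$ is orthogonal to all polynomials of degree less than $k/2$.

Choose $\beta$ so large that $\E|G|\ge1/2$, and embed the model in $\R^d$ by $J$. Its distance from the model with $\beta=0$ is
\[
\tfrac12\,\E|G|\cdot\dtv\big(N(1,1),N(-1,1)\big)>1/6\;.
\]
A learner with error $1/20$ therefore distinguishes the two. A query about $(X,Y)$ becomes a query about $(X,S)$ after averaging over the noise, so Fact~\ref{fact:sq} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that mixtures of any fixed number of linear Gaussian experts can be properly learned in polynomial time under Gaussian covariates, with an arbitrary gate and no separation. The main question left open is the dependence on $k$. Our proof gives no explicit bound on the number of moments in Proposition~\ref{prop:key}, while the SQ lower bound leaves room for a running time of $(dkL/\eps)^{O(k)}$. We also do not know whether the polynomial dependence on $L$ can be removed. Finally, Proposition~\ref{prop:key} makes no use of Gaussian covariates, but the choice of the subspace does. A different search procedure might extend the theorem to all log-concave covariates.

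\end{document}
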